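# Which QuACC Arrays Exist? Compatibility of Quantile Concordance across Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

QuACC graphical models are learned from an array of concordance probabilities, one for each pair of variables, conditioning set and quantile level. We ask which arrays can come from a joint distribution. For finitely many levels, we show that the attainable set is exactly a product of polytopes, one per conditioning set, so no equation or inequality links different conditioning sets. For entire curves in the quantile level there is one exception: a family of conditioning sets can be prescribed freely if and only if it does not contain both the empty set and a singleton. Under weak conditional dependence, the positive definiteness known for partial correlations returns up to a second-order error. We determine, within absolute constants, how concordant all pairs can then be given the remaining variables.

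## 1 Introduction

Constraint-based graph learning examines each pair of variables under many conditioning sets. When association is measured by partial correlation, these numbers are tightly linked. The $\binom d2$ marginal correlations of $d$ variables determine all the others, and the partial correlations given all remaining variables average at most $1/(d-1)$. Such relations shape how an estimated network is read.

To study dependence in the tails, Khan et al. (2024) replace partial correlation in the PC algorithm (Spirtes et al., 2000) by the QuACC statistic

$$
\rho_\tau(Y,X\mid Z)=\begin{cases}P\{Y>Q_Y(\tau\mid Z),\ X>Q_X(\tau\mid Z)\},&\tau\ge 0.5,\\ P\{Y<Q_Y(\tau\mid Z),\ X<Q_X(\tau\mid Z)\},&\tau<0.5,\end{cases}
$$

where $Q_Y$ and $Q_X$ are conditional quantile functions. They also compare marginal QuACC tables with tables that condition on all other variables. At each level there are $\binom d2 2^{d-2}$ such numbers. We ask how they constrain one another.

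For a single conditioning set, this is a familiar compatibility problem. At the median, the attainable matrices form the cut polytope (Hofert and Koike, 2019). Embrechts et al. (2016) treat tail dependence coefficients. For one pair, the QuACC curve is equivalent to a copula diagonal, and Durante and Jaworski (2008) characterize the diagonals of absolutely continuous copulas.

Across conditioning sets, the closest earlier result is the vine construction (Joe, 1996; Bedford and Cooke, 2002). It allows $\binom d2$ conditional copulas to be chosen freely, with one conditioning set per pair. We prescribe QuACC for every pair under every conditioning set at once. QuACC is a functional of the partial copula (Bergsma, 2011; Spanhel and Kurz, 2016). Justus and Vieira (2026) bound that copula for a fixed conditioning set, and Mroz et al. (2021) show that partial vine copulas depend discontinuously on the joint copula. We know of no earlier description of the joint range over all conditioning sets.

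The proofs borrow three ideas. Hiding information in the fine digits of a conditioning variable is the device of Shah and Peters (2020). Our rounding lemma is a continuous version of the splitting method of Deville and Tillé (1998), in the spirit of Dvoretzky et al. (1951). One step uses the secret sharing scheme of Shamir (1979).

Section 2 states the results and Section 3 gives three explicit distributions. Section 4 draws consequences for QuACC graphical models. The main proofs are in the Appendix.

## 2 Methods

### 2.1 QuACC arrays

Let $X=(X_1,\dots,X_d)$ with $d\ge3$, and let $V=\{1,\dots,d\}$. A *conditioning set* is any $S\subset V$ with $|S|\le d-2$. We always assume:

**C1.** $X$ has a Lebesgue density.

For $i\notin S$, the conditional rank $U_{i|S}=F_{i|S}(X_i\mid X_S)$ is then uniform and independent of $X_S$. Put

$$
\delta_{ij|S}(\tau)=P(U_{i|S}\le\tau,\ U_{j|S}\le\tau),\qquad r_\tau(i,j\mid S)=\frac{\delta_{ij|S}(\tau)-\tau^2}{\tau(1-\tau)}.
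$$

QuACC equals $\delta_{ij|S}(\tau)$ for $\tau<0.5$ and $1-2\tau+\delta_{ij|S}(\tau)$ otherwise. Thus $r_\tau$ is an increasing affine function of $\rho_\tau$. It vanishes exactly under the null hypothesis of Khan et al., and it equals their normalized statistic $\rho^*_\tau$ when it is nonnegative.

For a copula $C$ with coordinates indexed by $A\subset V$, define $r^C_\tau(i,j)$ by the same formula, with a draw from $C$ in place of the ranks. Two further conditions will be used.

**C2.** There is a finite partition of $(0,1)$ into intervals such that, on each open cell of the product grid, the density of $C$ is either identically zero or continuous and positive.

**C3($\eta$).** For every pair $i,j$ and almost every value of the other variables, the conditional copula of $(X_i,X_j)$ has density between $1-\eta$ and $1+\eta$.

Condition C2 requires $C$ to have a density, which may be unbounded. It covers the nondegenerate Gaussian and Plackett copulas, Clayton copulas with positive parameter, and all checkerboard copulas. Condition C3 bounds all conditional dependence within a pair, including the part that QuACC does not see.

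### 2.2 Finitely many quantile levels

Fix a finite set $\mathcal T\subset(0,1)$. Let $\mathcal B(A)$ be the set of vectors $(r^C_\tau(i,j))_{i<j\in A,\ \tau\in\mathcal T}$ as $C$ ranges over all copulas on $A$. This vector is an affine function of the probabilities of the grid cells cut out by $\mathcal T$. Those probabilities are constrained only by nonnegativity and their margins, so $\mathcal B(A)$ is a polytope.

**Theorem 1.**

(a) *The set of arrays $(r_\tau(i,j\mid S))_{\tau\in\mathcal T,\,i<j,\,S}$ attained under C1 is*
$$\mathcal B=\prod_{S}\mathcal B(V\setminus S).$$
*Each array is attained by a distribution whose concordance probabilities given $X_S=x_S$ do not depend on $x_S$.*

(b) *The set attained by positive real-analytic densities on $\mathbb R^d$ is the interior of $\mathcal B$. It contains the zero array.*

The second sentence of (a) shows that the freedom does not come from averaging over $x_S$. When $S=V\setminus\{i,j\}$, the corresponding factor involves only one pair, which gives the following.

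**Corollary 1.1.** *At a fixed level, every symmetric table with entries in $[-1,1]$ occurs as the table of $\rho^*_\tau$ given all other variables. It can be combined with any attainable marginal table.*

**Proof:** For one pair, $\delta(\tau)$ ranges over $[\max(0,2\tau-1),\tau]$, and $\rho^*_\tau$ maps this interval onto $[-1,1]$. Apply Theorem 1(a). ∎

### 2.3 All quantile levels

Call a family $\mathcal F$ of conditioning sets *free* if the following holds. For every choice of copulas $C_S$ on $V\setminus S$ satisfying C2, one for each $S\in\mathcal F$, some $X$ satisfying C1 has

$$
r_\tau(i,j\mid S)=r^{C_S}_\tau(i,j)\qquad\text{for all }\tau\in(0,1),\ S\in\mathcal F,\ i,j\notin S. \tag{1}
$$

By Theorem 1, (1) can always be met on any finite set of levels. It cannot always be met at all levels.

**Theorem 2.** *A family of conditioning sets is free if and only if it does not contain both the empty set and a singleton.*

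In particular, the curves for all nonempty conditioning sets can be prescribed together. So can the marginal curves and the curves for all sets of size at least two.

### 2.4 Weak conditional dependence

The constructions behind Theorems 1 and 2 use strong dependence at fine scales. We now limit its strength. Write $r_{ij}=r_\tau(i,j\mid V\setminus\{i,j\})$. Replacing $X$ by $-X$ exchanges $\tau$ and $1-\tau$, so we take $\tau\le1/2$.

**Theorem 3.** *Let $0<\tau\le1/2$ and $0<\eta\le1/2$.*

(a) *Under C1 and C3($\eta$), there is a correlation matrix $\Gamma$ with $|r_{ij}+\Gamma_{ij}|\le22\,\tau\eta^2$ for all $i\ne j$.*

(b) *Let $\bar r$ be the supremum of $\min_{i\ne j}r_{ij}$ over all such distributions. Then*

$$
2^{-12}\le\frac{\bar r}{\min(\tau\eta,\,1/d)+\tau\eta^2}\le22 .
$$

Gaussian partial correlations given all other variables have exactly the form $-\Gamma_{ij}$, where $\Gamma$ is the correlation matrix of the nodewise regression residuals. Part (a) extends this to QuACC with a second-order error. Part (b) shows that the order of this error is sharp. The Gaussian ceiling of order $1/d$ applies until $d$ is of order $1/(\tau\eta^2)$. Beyond that, the ceiling stays of order $\tau\eta^2$.

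## 3 Synthetic Examples

**Example 1: every pair perfectly concordant.** Take independent fair bits $B_{12},B_{13},B_{23}$ and independent standard uniforms $W_1,W_2,W_3$. Set

$$
X_1=2B_{12}+B_{13}+W_1,\quad X_2=2B_{12}+B_{23}+W_2,\quad X_3=2B_{13}+B_{23}+W_3 .
$$

Each variable reveals two bits. Given that variable, the other two exceed their conditional medians exactly when the remaining bit is one. So all three conditional values of $r_{1/2}$ equal $1$. Three partial correlations cannot all exceed $1/2$.

**Example 2: marginal curves that constrain a conditional value.** Let $I_1,\dots,I_4$ be the consecutive quarters of $(0,1)$. Let $C^\dagger$ be uniform on the union of the four boxes

$$
(0,\tfrac12)\times I_1\times I_3,\quad(0,\tfrac12)\times I_3\times I_1,\quad(\tfrac12,1)\times I_2\times I_4,\quad(\tfrac12,1)\times I_4\times I_2 .
$$

The Appendix shows that every distribution with the marginal QuACC curves of $C^\dagger$ has $r_{1/2}(2,3\mid\{1\})\le0$. If those curves are matched at only finitely many levels, Theorem 1 allows this value to be $1$.

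**Example 3: a nearly uniform distribution.** For $\tau,\eta\le1/2$, take the density on $(0,1)^d$ proportional to

$$
1+\frac\eta8\,(-1)^{\#\{k:\ \tau/2<x_k<7\tau/6\}} .
$$

The Appendix shows that it satisfies C3($\eta$) and has $r_{ij}\ge2^{-11}\tau\eta^2$ for every pair, in every dimension.

## 4 Application

We now consider QuACC graphical models at the population level. The analysis of Khan et al. uses 11 biomarkers and three levels, so its array has $84{,}480$ entries.

### 4.1 Structure learning

By Theorem 1(b), every assignment of the signs $-,0,+$ to these entries occurs for a positive analytic density. Hence no QuACC null hypothesis follows from any collection of the others. Any three graphs can be the PC skeletons at the three levels: give each non-edge the value zero under all conditioning sets, and each edge a nonzero value under all of them.

### 4.2 Limited precision

Laboratory values are recorded after rounding. Without a smoothness assumption, the law of the rounded data places no restriction on the conditional curves.

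**Corollary 2.1.** *Let $Y$ satisfy C1, let $h>0$, and choose copulas $C_S$ satisfying C2 for all nonempty $S$. Some $X$ satisfies C1 and (1), has the univariate margins of $Y$, and has $\lfloor X/h\rfloor$ distributed as $\lfloor Y/h\rfloor$.*

### 4.3 Linear working models

Khan et al. estimate quantiles mainly by linear regression. The freedom across levels in Section 4.1 requires nonlinearity.

**Proposition 1.** *Suppose the density of $X$ is positive on an open convex set and zero elsewhere. Suppose that for each $\tau\in\mathcal T$, the $\tau$-quantiles of $X_j$ given $(X_i,X_S)$ and of $X_i$ given $(X_j,X_S)$ are affine. Then $r_\tau(i,j\mid S)$ has the same sign, possibly zero, for all $\tau\in\mathcal T$.*

**Proof:** Let $b_\tau$ and $b'_\tau$ be the coefficients of $X_i$ and $X_j$ in the two regressions. Condition on $X_S$. Let $C$ be the conditional copula of $(X_i,X_j)$, let $y$ be the $\tau$-quantile of $X_j$, and let $a+b_\tau x$ be the first regression line.

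The function $x\mapsto P(X_j\le y\mid X_i=x)-\tau$ has mean zero. It has the sign of $y-a-b_\tau x$, because conditional supports are intervals. So it vanishes if $b_\tau=0$, and otherwise it changes sign exactly once. Integrating shows that $C(u,\tau)-u\tau$ has the sign of $b_\tau$ for every $u\in(0,1)$.

Likewise, $C(\tau',v)-\tau'v$ has the sign of $b'_{\tau'}$ for every $v\in(0,1)$. Evaluating both at $(\tau',\tau)$ shows that all the coefficients share one sign. Now take $u=\tau$ and average over $X_S$. ∎

Choi and Shin (2018) proved $b_\tau b'_\tau\ge0$ at a common level for a pair without covariates. Proposition 1 compares different levels. If all quantile regressions are linear at the levels used, the population graphs at those levels coincide.

## 5 Conclusion

At finitely many levels, QuACC values under different conditioning sets are unrelated. For entire curves, the only obstruction to freeness is the presence of both the empty set and a singleton. Under weak dependence, an approximate positive definiteness holds, with a sharp error rate.

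We have not described the joint range of the curves in the exceptional case. The density in Example 2 has zeros, and we do not know whether an obstruction persists for strictly positive targets. We also leave open whether Theorem 2 holds for targets outside C2.

## Appendix: Technical Proofs

We write $|B|$ for the Lebesgue measure of a set $B\subset\mathbb R$.

A *scheme* for $S$ is a pair $(K,D)$. The key $K$ is uniform on $(0,1)$, and $D=(D_i)_{i\notin S}$ is a random vector of open subintervals of $(0,1)$ drawn from a fixed countable family. We require that, given $K$, the possible values of each $D_i$ are disjoint and each has probability equal to its length. For $S=\emptyset$ we also require $D$ to be independent of $K$. The trivial scheme has $D_i=(0,1)$.

**Lemma 1.** *Given independent schemes $(K_S,D_S)$ for all conditioning sets, there is an $X$ satisfying C1, on an extension of the probability space, such that $U_{i|S}\in D_{S,i}$ almost surely for all $S$ and $i\notin S$. For nonempty $S$, the key $K_S$ is a function of $X_S$.*

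**Proof of Lemma 1.** For an interval $I$, let $\Lambda_I$ be the increasing affine map of $(0,1)$ onto $I$. Fix $i$ and list the conditioning sets not containing $i$ as $S_1,\dots,S_k$, in nondecreasing order of size. The variable $N_i=(D_{S_1},\dots,D_{S_k})$ takes countably many values. It determines the interval

$$
I_i(N_i)=\Lambda_{D_{S_1,i}}\circ\dots\circ\Lambda_{D_{S_k,i}}\big((0,1)\big).
$$

For each value $n$, choose a compact nowhere dense set $E_i(n)\subset I_i(n)$ of positive measure, with these sets pairwise disjoint. This can be done inductively, since finitely many such sets miss some subinterval of any given interval.

By interleaving digits, encode the keys $K_S$ with $\min S=i$, together with one fresh uniform, in a single uniform $W_i$. The $W_i$ are independent. Let $X_i$ be the $W_i$-quantile of the uniform distribution on $E_i(N_i)$. Then $X_i$ and $(N_i,W_i)$ determine each other.

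On each of the countably many events $\{N_1=n_1,\dots,N_d=n_d\}$, the vector $X$ agrees with a vector that is uniform on $\prod_iE_i(n_i)$. Hence C1 holds.

Fix $S$. Observing $X_S$ is equivalent to observing $W_S$ and every $D_{S'}$ with $S'\not\supseteq S$. This information consists of $K_S$, if $S\ne\emptyset$, and variables independent of $(K_S,D_S)$. So $D_S$ has the same law given $X_S$ as given $K_S$.

Let $i\notin S$. No set listed before $S$ contains $S$. Therefore the composition $\Phi$ of the maps preceding $\Lambda_{D_{S,i}}$ is determined by $X_S$. The variable $\Phi^{-1}(X_i)$ lies in $D_{S,i}$ and has the same conditional rank as $X_i$.

Given $X_S$, this variable falls in each possible interval with probability equal to its length, and these lengths sum to one. Its conditional distribution function therefore fixes the endpoints of those intervals. Hence $U_{i|S}$ lies in the closure of $D_{S,i}$. The countably many possible endpoints have probability zero. ∎

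For a point $y$ with distinct coordinates, let $\pi(y)$ be their ordering. Let $Y$ be drawn from a copula $C$ with a density, and let $p_{\pi,i}$ be the density of the measure $P\{Y_i\in\cdot\,,\ \pi(Y)=\pi\}$. Since

$$
P(Y_i\le\tau,\ Y_j\le\tau)=P(Y_j<Y_i\le\tau)+P(Y_i<Y_j\le\tau), \tag{2}
$$

the functions $p_{\pi,i}$ determine all the curves of $C$.

**Lemma 2.** *For each ordering $\pi$ of positive probability, there are countably many open boxes $\prod_iJ_{\pi,n,i}$, indexed by $n$, such that:*

1. *every point of each box has ordering $\pi$;*
2. *for fixed $i$, the intervals $J_{\pi,n,i}$ are disjoint and carry all the mass of $p_{\pi,i}$;*
3. *$w_{\pi,n}=\int_{J_{\pi,n,i}}p_{\pi,i}$ is positive and does not depend on $i$.*

**Proof of Lemma 2.** Condition on $\pi(Y)=\pi$. Let $G_i$ and $q_i$ be the distribution and quantile functions of $Y_i$. If $i$ precedes $j$ in $\pi$, then $q_i\le q_j$. We first show that this is strict almost everywhere.

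Let $Z=\{t:G_i(t)=G_j(t)\}$. For $t\in Z$ we have $P(Y_i\le t<Y_j)=0$. So the open interval $(Y_i,Y_j)$ almost surely misses a countable dense subset of $Z$, and hence misses $Z$. Thus $Y_i\in Z$ forces $Y_i$ to be one of the countably many points of $Z$ isolated from the right, which has probability zero. Since $q_i(s)=q_j(s)$ implies $q_i(s)\in Z$, strictness follows.

Monotone functions are continuous almost everywhere. So almost every $s$ lies in a dyadic interval $(s',s'')$, with $0<s'<s''<1$, such that $q_i(s'')<q_j(s')$ whenever $i$ precedes $j$. Let $(s'_n,s''_n)$ be the maximal such intervals, and put $J_{\pi,n,i}=(q_i(s'_n),q_i(s''_n))$. This interval has conditional probability $s''_n-s'_n$ for every $i$. ∎

**Lemma 3.** *Let $p_m\ge0$ be countably many measurable functions on $(0,1)$. Call $u$ good if $\sum_mp_m(u)=1$, every $p_m$ is continuous at $u$, and all but finitely many vanish on a common neighborhood of $u$. If almost every point is good, there are random disjoint open sets $O_m$ such that*

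$$
|O_m|=\int p_m\ \text{ almost surely},\qquad P(u\in O_m)=p_m(u)\ \text{ for almost every }u .
$$

**Proof of Lemma 3.** The case of one function is trivial. Otherwise, repeat the following step with independent choices. Draw a pair $m\ne m'$ from a fixed distribution that charges every pair, and draw a fair sign $\varepsilon$. Let $h=\min(p_m,p_{m'})$, and let $x_0$ be the smallest point of $[0,1]$ that bisects $\int h$. Add $\varepsilon h\,\mathrm{sgn}(\cdot-x_0)$ to $p_m$ and subtract it from $p_{m'}$.

The step preserves nonnegativity, the sum of the functions, each integral and every zero. For each $u$, the successive values of $p_m(u)$ form a martingale. Only countably many cut points can ever occur, and a good point outside this set stays good. Fix such a point $u$.

Call $m$ *alive* if $p_m$ vanishes on no neighborhood of $u$. The alive indices form a finite set that can only shrink. Suppose at least two are alive. Let $m'$ have the largest value at $u$, and let $m$ be another alive index.

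- If $p_m(u)<p_{m'}(u)$, then $h=p_m$ near $u$, and one of the two signs kills $m$.
- If the two values are equal, they are positive. One step on this pair makes them unequal, and a second can kill the smaller.

So in every two steps the number of alive indices drops with probability bounded below. Almost surely, only one eventually remains.

Let $O_m$ be the set of points with a neighborhood on which, at some step, all functions other than $p_m$ vanish. These sets are open. They are disjoint because the sum of the functions is one almost everywhere. For almost every $u$, we have shown that the successive values of $p_m(u)$ converge almost surely to $1\{u\in O_m\}$. Fubini's theorem and bounded convergence give both claims. ∎

**Proof of Theorem 1.** (a) The ranks $(U_{i|S})_{i\notin S}$ have uniform margins, so every array lies in $\mathcal B$. Conversely, given copulas $C_S$, let $D_S$ be the grid cell of a draw from $C_S$, independent of $K_S$. This is a scheme. In Lemma 1, $D_S$ determines every event $\{U_{i|S}\le\tau\}$ with $\tau\in\mathcal T$, and it is independent of $X_S$. This proves (a).

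(b) For $\tau\in\mathcal T$, choose a step function $g_\tau$ with $\int_0^1g_\tau=0$ and $\int_0^{\tau'}g_\tau=1\{\tau'=\tau\}$ for all $\tau'\in\mathcal T$. For small coefficients, the function

$$1+\sum_{i<j}\sum_{\tau}\epsilon_{ij\tau}\,g_\tau(u_i)g_\tau(u_j)$$

is a copula density with $\delta_{ij}(\tau)=\tau^2+\epsilon_{ij\tau}$. So zero is interior to $\mathcal B$.

If $X$ has a positive density, every cell of ranks has positive probability. The cell probabilities then lie in the relative interior of their polytope. An affine map sends the relative interior of a convex set onto that of its image (Rockafellar, 1970, Theorem 6.6). So the array is interior to $\mathcal B$.

For the converse, we first show that the array $\mathbf r(f)$ is continuous in the density $f\in L^1$. Let $A_f=\{x:x_i\le Q^f_i(\tau\mid x_S)\}$. For two densities $f$ and $g$, the sections of $A_f$ and $A_g$ at each $x_S$ are nested. Hence

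$$
P_f(A_f\triangle A_g)=\int\Big|\int(1_{A_g}-\tau)f\,dx_{V\setminus S}\Big|\,dx_S=\int\Big|\int(1_{A_g}-\tau)(f-g)\,dx_{V\setminus S}\Big|\,dx_S\le\|f-g\|_1 .
$$

So each $\delta_{ij|S}(\tau)$ changes by at most $3\|f-g\|_1$.

Let $y$ be interior to $\mathcal B$. Take a simplex in $\mathcal B$ containing a closed ball $\Sigma$ centered at $y$. Choose cell probabilities for its vertices and interpolate affinely. Apply the construction of (a), with the sets $E_i(n)$ fixed once for all tuples of cells. For $z\in\Sigma$ this gives a density $f_z$ with $\mathbf r(f_z)=z$. It is a mixture of finitely many fixed densities, with weights continuous in $z$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. The continuous maps $h_\sigma(z)=\mathbf r(f_z*\phi_\sigma)$ converge uniformly on $\Sigma$ to the identity as $\sigma\to0$. For small $\sigma$, the map $z\mapsto y+z-h_\sigma(z)$ therefore sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $z$. The density $f_z*\phi_\sigma$ is positive and real-analytic, and its array is $y$. ∎

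**Proof of Theorem 2.** Subfamilies of free families are free, so three steps suffice. For a copula with the boxes of Lemma 2, write $m=(\pi,n)$ and $p_{m,i}=p_{\pi,i}1_{J_{m,i}}$.

*Step 1: the family of all nonempty sets is free.* Fix $S\ne\emptyset$ and apply Lemma 2 to $C_S$. We check that Lemma 3 applies to $(p_{m,i})_m$ for each $i$.

Set the density of $C_S$ to zero on the grid hyperplanes of C2. Its product with the indicator of a strict ordering is then lower semicontinuous. By Fatou's lemma, so is each $p_{\pi,i}$. The finite sum $\sum_\pi p_{\pi,i}$ equals one almost everywhere, so it is at most one everywhere. Wherever it equals one, each term is also upper semicontinuous, and hence continuous.

If an open cell contains a point with ordering $\pi$, then such points project onto each entire side of the cell. So on each grid interval, $p_{\pi,i}$ is identically zero or everywhere positive. Hence, for almost every $u$ and each $\pi$, either $p_{\pi,i}$ vanishes near $u$ or $u$ lies in one $J_{\pi,n,i}$. Almost every point is therefore good.

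Let the key $K_S$ generate the sets $O_{m,i}$ of Lemma 3 for all $i\notin S$. Then $|O_{m,i}|=w_m$. Also $O_{m,i}\subset J_{m,i}$ almost surely, since $O_{m,i}$ is open and its part outside that interval is null.

Draw $M$ with probabilities $w_m$, independently of $K_S$. Draw $Y'_i$ uniformly from $O_{M,i}$, and let $D_{S,i}$ be the largest open dyadic interval with $Y'_i\in D_{S,i}\subset O_{M,i}$. Given $K_S$, the variable $Y'_i$ is uniform on $(0,1)$ and the possible intervals are disjoint. So this is a scheme.

Do this independently for each nonempty $S$, take any scheme for the empty set, and apply Lemma 1. Then $U_{i|S}\in O_{M,i}\subset J_{M,i}$, so the ranks have the ordering recorded in $M$. Moreover, $M=m$ exactly when $U_{i|S}\in O_{m,i}$. The rank is uniform and independent of $X_S$, hence of $K_S$. Therefore

$$
P(M=m,\ U_{i|S}\in B)=\int_BP(u\in O_{m,i})\,du=\int_Bp_{m,i}.
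$$

Summing over $n$ recovers $p_{\pi,i}$, and (2) gives (1).

*Step 2: the family of all sets other than singletons is free.* By Step 1, some vector $R$ has the required curves for all $|S|\ge2$. Replacing each coordinate by its marginal rank preserves C1 and all conditional ranks, so we may take the margins of $R$ to be uniform.

Apply Lemma 2 to $C_\emptyset$. Choose a prime $\ell>d!$ and distinct residues $s(\pi)\in\mathbb Z_\ell$.

Fix $i$. Partition $(0,1)$ into countably many sets by recording, for each $\pi$, which interval $J_{\pi,n,i}$, if any, contains the point. Lyapunov's convexity theorem states that the range of a finite-dimensional atomless vector measure is convex. It lets us split each of these sets into $\ell$ parts of equal mass under each of the finitely many densities $p_{\pi,i}$. This gives a coloring $\chi_i:(0,1)\to\mathbb Z_\ell$ that is uniform under every $p_{m,i}/w_m$.

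Draw $M=(\pi,n)$ with probabilities $w_m$, and draw $\Theta$ uniformly from $\mathbb Z_\ell$, with $M,\Theta,R$ independent. Let $X_i$ be the $R_i$-quantile of the distribution with density

$$
\frac{\ell}{w_M}\,p_{M,i}\,1\{\chi_i=\Theta+i\,s(\pi)\}.
$$

Given $(M,\Theta)$, the vector $X$ has absolutely continuous margins and an absolutely continuous copula, so C1 holds. Its ordering is $\pi$. Averaging over $\Theta$ and summing over $n$ recovers $p_{\pi,i}$. So $X$ has uniform margins and, by (2), the marginal curves of $C_\emptyset$.

The colors of any two coordinates determine $\Theta$ and $\pi$, and either coordinate then determines $n$. So for $|S|\ge2$, observing $X_S$ is equivalent to observing $(M,\Theta,R_S)$. Given these, $X_i$ is a known strictly increasing function of $R_i$. Since $(M,\Theta)$ is independent of $R$, the vectors $X$ and $R$ have the same conditional ranks given $S$.

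*Step 3: the empty set and a singleton are not free together.* Let the singleton be $\{1\}$. Let $C_\emptyset$ be $C^\dagger$ from Example 2, with further independent coordinates if $d>3$. Put $g(t)=\min(t,1-t)$. For $t\in[1/4,3/4]$, direct calculation gives

$$
\delta_{12}(t)=\delta_{13}(t)=t-g(t)/2,\qquad\delta_{23}(t)=t-g(t).
$$

Let $X$ be any vector with these marginal curves, and let $U_k$ be its marginal ranks. Since $\delta_{23}(1/2)=0$, the events $\{U_2\le1/2\}$, $\{U_3>1/2\}$ and $\{U_2<U_3\}$ agree almost surely. Call this event $E$.

Fix $t\in[1/4,3/4]$ and let $e_k=1\{U_k\le t\}$. From $P(e_k=1,e_l=0)=t-\delta_{kl}(t)$ we obtain

$$
P(e_2\ne e_3)=P(e_1\ne e_2)+P(e_1\ne e_3).
$$

Hence $P(e_2=e_3\ne e_1)=0$. Almost surely, then, $\{e_2=1,e_1=0\}$ forces $e_3=0$ and lies in $E$. Likewise, $\{e_2=0,e_1=1\}$ forces $e_3=1$ and lies in $E^c$. It follows that

$$
P(U_1\le t,\ E)=P(e_2=1,\ E)-P(e_2=1,\ e_1=0)=\min(t,\tfrac12)-\tfrac12g(t)=\tfrac t2 .
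$$

So $P(E\mid X_1)=1/2$ almost surely on $\{1/4<U_1<3/4\}$. On that event, $\{U_{2|1}\le1/2\}=E$ and $\{U_{3|1}\le1/2\}=E^c$, so the conditional concordance probability is zero. Elsewhere it is at most $1/2$.

Therefore $\delta_{23|1}(1/2)\le1/4$, that is, $r_{1/2}(2,3\mid\{1\})\le0$. This rules out, for example, a Gaussian target $C_{\{1\}}$ in which coordinates 2 and 3 are positively correlated. ∎

**Proof of Corollary 2.1.** Let $F_i$ be the distribution function of $Y_i$, and put $k_i=\lfloor Y_i/h\rfloor$. In Step 1 above, use the scheme $D_{\emptyset,i}=(F_i(hk_i),F_i(hk_i+h))$. Then replace $X_i$ by $F_i^{-1}(U_{i|\emptyset})$. This variable has law $F_i$ and lies in the same rounding interval as $Y_i$. The replacement preserves C1 and all conditional ranks. ∎

**Proof of Theorem 3.** (a) Put $a_i=1\{U_{i|V\setminus\{i\}}\le\tau\}-\tau$, and let $\Gamma$ be the correlation matrix of $(a_i)$. Fix a pair $i,j$, let $S=V\setminus\{i,j\}$, and put $b_k=1\{U_{k|S}\le\tau\}-\tau$ for $k=i,j$.

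Since $b_j$ is a function of $X_{V\setminus\{i\}}$, we have $E[a_ib_j]=0$. Similarly $E[a_jb_i]=0$. Therefore

$$
\tau(1-\tau)(\Gamma_{ij}+r_{ij})=E[(a_i-b_i)(a_j-b_j)].
$$

Condition on $X_S$. Let $c$ be the conditional copula density and $(u,v)=(U_{i|S},U_{j|S})$. Then $U_{i|V\setminus\{i\}}=\int_0^uc(u',v)\,du'$ lies between $(1-\eta)u$ and $(1+\eta)u$.

So $a_i\ne b_i$ requires $u\in[\tau/(1+\eta),\tau/(1-\eta)]$, an interval of length at most $8\tau\eta/3$. The same holds for $j$ and $v$. As $c\le3/2$, the expectation has absolute value at most $32\tau^2\eta^2/3$. Dividing by $\tau(1-\tau)\ge\tau/2$ proves (a).

(b) *Upper bound.* Since $\mathbf 1^\top\Gamma\mathbf 1\ge0$, part (a) shows that the $r_{ij}$ average at most $1/(d-1)+22\tau\eta^2$. Condition C3 also gives $\delta_{ij|S}(\tau)\le(1+\eta)\tau^2$, so $r_{ij}\le2\tau\eta$. Together these give the upper bound.

*Reduction of the lower bound to binary variables.* Let $t=2\tau/3\le1/3$ and $H=(\tau/2,\tau/2+t)$. Given exchangeable bits $\xi_1,\dots,\xi_d$, draw the $X_k$ independently, uniformly on $H$ if $\xi_k=1$ and uniformly on $(0,1)\setminus H$ otherwise. Put

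$$p=P(\xi_i=1\mid\xi_S),\qquad\gamma=\operatorname{cov}(\xi_i,\xi_j\mid\xi_S),$$

and suppose that always $3t/4\le p\le1/2$. The conditional copula density then differs from one by at most $|\gamma|/p^2$.

Let $\alpha=(\tau/2)/(1-t)\le3\tau/4$. The conditional distribution function of $X_i$ equals $(1-p)\alpha<\tau$ at the left end of $H$. At the right end it equals $(1-p)\alpha+p$, which is at least $\tau$ because $p\ge\tau/2$ and $t\ge\tau/2$. So the conditional $\tau$-quantile lies in the closure of $H$.

The probability of falling below that quantile is $\alpha$ when $\xi_i=0$ and $\alpha+(\tau-\alpha)/p$ when $\xi_i=1$. Hence, whenever $\kappa=E[\gamma/p^2]$ is nonnegative,

$$
r_{ij}=\frac{(\tau-\alpha)^2}{\tau(1-\tau)}\,\kappa\ \ge\ \frac{\tau\kappa}{16}. \tag{3}
$$

*The term $\tau\eta^2$.* Let $\lambda=\eta/8\le1/16$, and reweight independent Bernoulli($t$) bits by $1+\lambda(-1)^{\sum_k\xi_k}$. This is Example 3. With $\mu=1-2t\in[1/3,1)$ and $s=\lambda(-1)^{\sum_{k\in S}\xi_k}$, we have

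$$
p=t\,\frac{1-s\mu}{1+s\mu^2},\qquad\frac\gamma{p^2}=\frac{s(1+\mu)^2}{(1-s\mu)^2}.
$$

So $15/17\le p/t\le17/15$ and $|\gamma|/p^2\le\eta$.

Let $E_0$ denote expectation before reweighting, and put $\varphi(s)=(1+s\mu^2)/(1-s\mu)^2$. Then

$$\kappa=\frac{(1+\mu)^2\,E_0[s\varphi(s)]}{1+\lambda\mu^d}.$$

Since $E_0[s]=\lambda\mu^{d-2}\ge0$, the value $s=\lambda$ has probability at least $1/2$ under $E_0$. Also $\varphi(\lambda)\ge1+2\lambda\mu$ and $\varphi(-\lambda)\le1$. Hence $E_0[s\varphi(s)]\ge\lambda^2\mu$, and so $\kappa\ge\lambda^2/2$. By (3), $r_{ij}\ge2^{-11}\tau\eta^2$.

*The term $\min(\tau\eta,1/d)$.* Let $\beta>0$ satisfy $\beta^2=\min\{\eta/8,\,1/(4d\tau)\}$, so that $\beta\le1/4$. Given a fair sign $\varepsilon$, draw the bits independently with success probability $t(1+\beta\varepsilon)$. With $\theta=E[\varepsilon\mid\xi_S]$,

$$p=t(1+\beta\theta),\qquad\gamma=t^2\beta^2(1-\theta^2).$$

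So $3t/4\le p\le5t/4<1/2$ and $0\le\gamma/p^2\le\eta$.

Let $P_\pm$ be the two conditional mass functions of $\xi_S$. For a single bit, the Hellinger affinity between the two laws is at least $1-t\beta^2/(1-t)\ge1-\tau\beta^2$. By the Cauchy–Schwarz inequality,

$$
E[1-\theta^2]=\sum\frac{2P_+P_-}{P_++P_-}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2\ge(1-\tau\beta^2)^{2d}\ge\frac12 .
$$

Thus $\kappa\ge\beta^2/4$, and (3) gives $r_{ij}\ge2^{-9}\min(\tau\eta,1/d)$. Taking the better of the two constructions proves the lower bound. ∎
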